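# Separating Computational and Statistical Differential Privacy from Average-Case Hardness of NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) protects a dataset against efficient observers, while statistical differential privacy (SDP) protects it against all observers. Ghazi, Ilango, Kamath, Kumar, and Manurangsi (FOCS 2023) found a task that a single curator can solve with CDP but not with SDP. They assume non-interactive witness indistinguishable proofs, collision-resistant keyless hash functions, and a form of differing-inputs obfuscation.

We replace all three assumptions by the mild average-case hardness of NP, which follows from one-way functions and is not known to imply them. Our task on $n$-bit datasets has an $n^{-\Omega(1)}$-CDP mechanism that almost always succeeds. Every $(\varepsilon,\delta)$-SDP mechanism has worst-case success probability at most $\delta+e^{\varepsilon}n^{-0.49}$.

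The price is that our curator makes one round of data-independent SAT queries. For such curators we prove that the assumption is also necessary, in its infinitely-often form. We further obtain a separation whose curator is an ordinary circuit of any prescribed super-polynomial size, such as $n^{\log^* n}$. Given verifiable random functions, the curator has polynomial size.

## 1. Introduction

Differential privacy [DMNS06] requires that no test, however expensive, can tell much about one individual from a curator's output. Beimel, Nissim, and Omri [BNO08] and Mironov, Pandey, Reingold, and Vadhan [MPRV09] proposed restricting attention to efficient tests. With several curators this relaxation provably helps [MMP+10]. Vadhan [Vad17, Open Problem 10.6] asked whether it also helps a single curator.

Groce, Katz, and Yerukhimovich [GKY11] ruled out a separation for many low-dimensional tasks and for a class of black-box constructions. Bun, Chen, and Vadhan [BCV16] gave a task where CDP saves running time, although an inefficient SDP mechanism still solves it. The first task with no SDP mechanism at all is due to Ghazi, Ilango, Kamath, Kumar, and Manurangsi [GIK+23]. Their main theorem gives an efficiently checkable task with an $O(1)$-CDP mechanism of success probability $1-o(1)$, and no $(O(1),n^{-27})$-SDP mechanism of constant success probability. It assumes:

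1. non-interactive witness indistinguishable proofs;
2. collision-resistant keyless hash functions with $o(\log^2 n)$ output bits;
3. differing-inputs obfuscation for a public-coin sampler.

They left the following question open.

**Question 1** ([GIK+23, Section VIII]). *Can these assumptions be removed or weakened, and which assumptions does a separation require?*

*Our Contributions.* We show that no cryptographic primitive is needed.

**Theorem 2** (Informal version of Theorems 4–6). *If NP is mildly hard on average, and in particular if one-way functions exist, then some efficiently checkable task has a CDP mechanism but no SDP mechanism. If NP is easy on average, then every CDP mechanism that makes one round of SAT queries is already SDP.*

Our lower bound is also quantitatively stronger. It allows $\varepsilon$ up to $0.49\ln n$ and $\delta$ almost as large as the success probability.

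There is one respect in which we fall short. Neither the definition of CDP nor the statement of the main theorem in [GIK+23] limits the curator's running time, but the mechanism constructed there runs in polynomial time. Under our assumption we can come arbitrarily close to polynomial size, and we reach it only by assuming verifiable random functions. Section 2.5 discusses this trade-off.

*Related Techniques.* Our main tool, a *slot generator*, is a one-sided relative of verifiable pseudorandom generators [DN07] and hidden-bits generators [QRW19]. Both descend from the hidden-bits model [FLS99], and our union bound over short seeds comes from that literature.

Ball, Dachman-Soled, and Kulkarni [BDK20] introduced the use of Nisan–Wigderson designs [NW94] to let a reduction hard-wire the work of an inefficient prover. They obtained two-message witness indistinguishable proofs from one-way permutations. Ball and Dachman-Soled [BD23] extended this to one-way and hard-to-invert functions. Those results bear only on the first assumption above. We borrow their use of designs, but we use no general proof system. Our hardness amplification follows O'Donnell [O'D04].

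*Organization.* Section 2 explains the ideas and states the results. Section 3 has the preliminaries, and Section 4 defines the task. Sections 5 and 6 give the CDP mechanism and the SDP lower bound, which Section 7 combines. Section 8 proves the converse, and Section 9 lists open problems.

## 2. Overview of the Results

As in [GKY11, BCV16, GIK+23], a task is a Boolean utility function $u(x,y)$. A mechanism $M$ is *$\alpha$-useful* if $\Pr[u(x,M(x))=1]\ge\alpha$ for every dataset $x$.

### 2.1 The Certified Report Problem

Give each bit $x_i$ a block of $d$ *positions*, so that there are $N=nd$ positions. Each position has two *slots*, labeled $0$ and $1$. The curator publishes a key much shorter than $n$, which determines a set of *open* slots of density about $\eta$.

At each position the curator either abstains or reports one bit. A report must come with a certificate that the corresponding slot is open. The output is useful if nearly $\eta N$ reports are correct.

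### 2.2 SDP Lower Bound

There are few keys. So for almost every $x$, no key opens many more than $\eta N$ of the slots that agree with $x$, and a useful output must report nearly all of them. In particular, it must tell the truth at nearly every position where *both* slots are open.

When $d\gg1/\eta^2$, nearly every block has such a position. An unbounded observer finds these positions and reads off most of $x$, which SDP forbids.

### 2.3 A CDP Mechanism

The curator reports the true bit if its slot is open. Otherwise it reports the opposite bit if that slot is open, and otherwise it abstains. A position then carries a correct report with probability $\eta$ and an incorrect one with probability $\eta(1-\eta)$.

Suppose an efficient observer cannot predict whether the unreported slot is open. To that observer, each report looks like very noisy randomized response.

To arrange this, we attach an NP instance to each slot and call the slot open when the instance has a witness. A Nisan–Wigderson design derives all the instances from one short seed. It keeps each instance hard even when the witnesses of all the others are revealed.

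### 2.4 Final Steps

A *verifier* is a circuit $C(q,w)$ with instance $q$ and witness $w$. Its size counts both inputs and gates. Let $f_C(q)=1$ if and only if $C(q,w)=1$ for some $w$.

Let $A(s)$ be the least $S$ with the following property: for every verifier $C$ of size at most $s$, some circuit of size at most $S$ agrees with $f_C$ on all but a $1/s$ fraction of instances. The function $A$ is nondecreasing.

**Assumption 3.** $A(s)=s^{\omega(1)}$. The *weak form* of the assumption says only that no polynomial bounds $A$.

A *parallel-SAT mechanism* is a randomized polynomial-size circuit with SAT gates, in which no SAT gate depends on the output of another.

**Theorem 4** (Main Result). *Under Assumption 3, for every constant $\gamma>0$ there are a constant $c>0$ and polynomial-size utility functions on $n$-bit datasets such that, for all large $n$:*

- *There is an $n^{-c}$-CDP mechanism that is $(1-\mathrm{negl}(n))$-useful. It is a parallel-SAT mechanism whose queries do not depend on the dataset. It also has ordinary circuits of size $2^{n^\gamma}$.*
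- *For all $\varepsilon,\delta\ge0$, every $\alpha$-useful $(\varepsilon,\delta)$-SDP mechanism satisfies*
$$\alpha\le\delta+e^{\varepsilon}n^{\gamma-1/2}.$$

*If verifiable random functions exist, the same holds with a polynomial-size mechanism that has no SAT gates.*

The dependence on $\delta$ is optimal, because one can run a useful mechanism with probability $\delta$ and otherwise output nothing. The range of $\varepsilon$ is optimal up to a constant factor, because randomized response with $\varepsilon=2\ln n$ recovers $x$ with probability $1-o(1)$.

The next theorem makes the curator's size almost polynomial.

**Theorem 5.** *Suppose the weak form of Assumption 3 holds, and let $g$ be any unbounded nondecreasing function. There are polynomial-size utility functions such that:*

- *There is a $(1/\log n)$-CDP, $(1-\mathrm{negl}(n))$-useful mechanism with ordinary circuits of size $n^{g(n)}$ for all large $n$.*
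- *For infinitely many $n$, every $\alpha$-useful $(\varepsilon,\delta)$-SDP mechanism satisfies $\alpha\le\delta+e^\varepsilon/\log n$.*

In [GIK+23] a useful ensemble must be useful at every $n$. Each of Theorems 4 and 5 therefore implies the stated conclusion of their main theorem.

**Theorem 6** (Converse). *If the weak form of Assumption 3 fails, then every $\varepsilon$-CDP parallel-SAT mechanism with $\varepsilon=O(\log n)$ is $(\varepsilon,\mathrm{negl}(n))$-SDP.*

### 2.5 On the Assumption and the Running Time

Assumption 3 holds if, for some language in NP, every polynomial-size circuit family errs on a fixed inverse-polynomial fraction of the inputs of every large length. It also holds if there are one-way functions secure against circuits (see the Appendix).

By Theorem 6, *any* assumption that yields a separation with a polynomial-time curator implies our weak form. For parallel-SAT curators the weak form is exactly the right assumption (Corollary 22).

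Unless verifiable random functions are assumed, our curators are more powerful than the observers they resist. They need the extra power only before seeing the data. Once the dataset arrives, they copy precomputed certificates to the output.

Our utility functions are non-uniform, as are those of [GIK+23], though ours use polynomially many bits of advice.

## 3. Preliminaries

Logarithms are base 2. A circuit is *efficient* if it has size $\mathrm{poly}(n)$. We write $\mathrm{negl}$ for a term that is $n^{-\omega(1)}$ for each fixed polynomial bound on circuit size, uniformly over the circuits, datasets and other choices involved. In Sections 4–6, $n$ may range over any infinite set of lengths and is taken to be large.

### 3.1 Datasets and Notions of Differential Privacy

Datasets are vectors $x\in\{0,1\}^n$, and two are *adjacent* if they differ in one coordinate. Results in this model extend to histograms by [GIK+23, Section IV-A].

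**Definition 7.** A mechanism $M$ is *$(\varepsilon,\delta)$-SDP* if, for all adjacent $x,x'$ and all Boolean functions $T$,
$$\Pr[T(M(x))=1]\le e^\varepsilon\Pr[T(M(x'))=1]+\delta.$$
An ensemble of mechanisms is *$\varepsilon$-CDP* if this holds with $\delta=\mathrm{negl}$ for all efficient $T$.

This is the indistinguishability-based notion of [MPRV09]. The observer is non-uniform, so it may know both datasets.

### 3.2 Standard Tools

Besides the Hoeffding and Berry–Esseen inequalities, we use the following.

**Fact 8** ([BR94]). *Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent $[0,1]$-valued variables. Then*
$$\Pr[|X-\mathbb EX|>\Delta]\le8\left(\frac{r\,\mathbb EX+r^2}{\Delta^2}\right)^{r/2}.$$

**Fact 9** (Hardcore lemma [Imp95]). *There is an absolute constant $c_0$ for which the following holds. Let $\rho,\xi\in(0,1/2]$, and suppose every circuit of size $S$ disagrees with $f:\{0,1\}^m\to\{0,1\}$ on at least a $\rho$ fraction of inputs. Then some $\mu:\{0,1\}^m\to[0,1]$ with $\mathbb E\mu\ge\rho$ satisfies*
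$$|\mathbb E[\mu\cdot(-1)^{T+f}]|\le\xi\,\mathbb E\mu$$
*for every circuit $T$ of size at most $S(\xi\rho/m)^{c_0}$.*

A *solver* for a verifier maps each instance to a valid witness or to $\bot$. Its *failure rate* is the fraction of all instances that have a witness but are mapped to $\bot$.

**Lemma 10** (Search to decision [VV86, BCGL92]). *Let $C$ be a verifier of size at most $s$, with $s$ large. There are at most $s^4$ verifiers $C_i$ of size at most $s^4$, with the same instance and witness lengths as $C$, and a circuit of size at most $s^4$ that behaves as follows. Given $q$ and all the values $f_{C_i}(q)$, it outputs a witness for $q$ whenever one exists. Given $q$ and arbitrary values, it outputs a valid witness or $\bot$.*

*Proof.* Let $m$ be the witness length. By [VV86], for every nonempty set of witnesses there is an output length in $\{2,\dots,m+1\}$ at which a random affine map sends exactly one of them to zero with probability at least $1/8$. Take $8s$ random maps of each output length. By a union bound over the at most $2^s$ instances, some fixed choice of maps isolates a witness of every satisfiable instance.

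For each chosen map $h$ and each $i\le m$, use the verifier $C(q,w)\wedge[h(w)=0]\wedge w_i$. The final circuit assembles one candidate witness per map and tests it with $C$. ∎

## 4. Slot Generators and the Certified Report Problem

Fix an integer parameter $\lambda=\lambda(n)$ with $\lambda=\omega(\log n)$ and $\lambda\le n$. Set
$$\eta=2^{-\lceil6\log\lambda\rceil},\qquad d=\lambda/\eta^2,\qquad N=nd.$$
Thus $\lambda^{-6}/2<\eta\le\lambda^{-6}$ and $d<4\lambda^{13}$.

A *position* is a pair $p=(i,r)\in[n]\times[d]$, and it lies in *block* $i$. A *slot* is a pair $j=(p,b)$ with $b\in\{0,1\}$.

### 4.1 Slot Generators

**Definition 11.** A *slot generator* with constant exponent $\kappa$ and slack $\zeta$ has a seed length $\ell\le\lambda^\kappa$, a shift length $k\in[\lambda,\lambda^\kappa]$, and three components:

- A predicate, not necessarily efficient, saying whether slot $j$ is *open* under seed $\sigma\in\{0,1\}^\ell$ and shift $c\in\{0,1\}^k$.
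- An efficient circuit $V(\sigma,j,c,w)$. The slot is *certifiable* if $V$ accepts some certificate $w$.
- A sampler $\mathsf{Gen}$, not necessarily efficient. Given shifts $(c_j)_j$, it draws $\sigma$ independently of them and outputs $\sigma$ and $(w_j)_j$. Here $w_j$ is an accepted certificate if $j$ is open under $(\sigma,c_j)$, and $w_j=\bot$ otherwise.

We require two properties.

**Density.** For every $\sigma$ and $j$, a uniform shift makes $j$ open with probability exactly $\eta$. It makes $j$ certifiable but not open with probability at most $\zeta$.

**Hiding.** Fix any shifts and any slot $j$, and let $a_j=\mathbf 1[w_j\ne\bot]$. Every efficient Boolean function $T$ of $(\sigma,(w_{j'})_{j'\ne j})$ satisfies
$$|\mathbb E[Ta_j]-\eta\,\mathbb ET|\le\eta^2\,\mathbb ET+\mathrm{negl}.\tag{1}$$

### 4.2 The Certified Report Problem

Identify the $2N\le2^k$ slots with distinct elements of $\mathrm{GF}(2^k)$. A *key* is a pair $K=(\sigma,h)$, where $h$ is a polynomial of degree less than $4\lambda$ over this field. Keys have length $L=\ell+4\lambda k$.

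The task depends on a fixed *mask* $\nu=(\nu_j)_j$ with $\nu_j\in\{0,1\}^k$, to be chosen in Lemma 19. Under key $K$, slot $j$ has seed $\sigma$ and shift $c_j=h(j)\oplus\nu_j$. Put $t=\lceil2\sqrt{NL}\rceil$.

**Definition 12** (Certified Report Problem).

- **Input:** $x\in\{0,1\}^n$.
- **Output:** a key $K$, a symbol $y_p\in\{0,1,\bot\}$ for each position $p$, and a certificate for slot $(p,y_p)$ whenever $y_p\ne\bot$.
- **Utility:** $1$ if and only if $V$ accepts all the certificates and at least $\eta N-t$ positions $p=(i,r)$ have $y_p=x_i$.

The utility function has polynomial size.

## 5. CDP Mechanism for the Certified Report Problem

**Theorem 13.** *For every slot generator and every mask, the mechanism $M$ below is $(1/\lambda)$-CDP and $(1-8\cdot2^{-\lambda})$-useful.*

### 5.1 The Mechanism and Its Usefulness

It is convenient to allow a separate input bit at every position.

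> **Algorithm $M^*$.** Input: $z\in\{0,1\}^N$.
>
> 1. Choose $h$ uniformly, set $c_j=h(j)\oplus\nu_j$, and run $\mathsf{Gen}$ to obtain $\sigma$ and $(w_j)_j$.
> 2. For each position $p$, set $y_p=z_p$ if slot $(p,z_p)$ is open. Otherwise set $y_p=1-z_p$ if slot $(p,1-z_p)$ is open. Otherwise set $y_p=\bot$.
> 3. Output $(\sigma,h)$, the symbols $y_p$, and the certificates of the reported slots.

Define $M(x)=M^*(z)$, where $z_{(i,r)}=x_i$. Step 1 does not look at the dataset.

Conditioned on $\sigma$, the shifts are uniform and $4\lambda$-wise independent. The indicators $a_j$ are therefore $4\lambda$-wise independent with mean $\eta$. The number of correct reports is a sum of $N$ of these indicators. Since $2\lambda N+4\lambda^2\le t^2/2$, Fact 8 with $r=2\lambda$ gives the claimed usefulness.

### 5.2 Privacy

Paying about $\eta$ for each report in a block would cost about $\lambda$ in total. We need the gains and losses to cancel, as in advanced composition [DRV10]. The positions share a seed, so we track this cancellation with explicit weights.

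Call a $[0,2]$-valued function $\varphi$ a *test* if all the sets $\{\varphi>\theta\}$ have circuits of one polynomial size. Integrating over $\theta$ shows that (1) also holds for tests. For a bit $b$, define
$$W_b(b)=\frac1{1-\eta-\eta^2},\qquad W_b(1-b)=1-\eta+\eta^2,\qquad W_b(\bot)=1.$$

**Lemma 14.** *Let $z,z'$ differ exactly at position $p$, with $z_p=b$. For every test $\varphi$ on outputs,*
$$\mathbb E_{M^*(z)}[\varphi]\le\mathbb E_{M^*(z')}[\varphi\cdot W_b(y_p)]+\mathrm{negl}.$$

*Proof.* Fix $h$, and use the same run of $\mathsf{Gen}$ for both inputs. Write $a_s$ for $a_{(p,s)}$. Let $Y^s$ be the output with position $p$ overwritten by the symbol $s$ and its certificate, if any. For $s\in\{0,1\}$ put $\psi_s=a_s\varphi(Y^s)$, and put $\psi_\bot=(1-a_0)(1-a_1)\varphi(Y^\bot)$. Then
$$
\begin{aligned}
\mathbb E_{M^*(z)}[\varphi]&=\mathbb E\psi_b+\mathbb E[(1-a_b)\psi_{1-b}]+\mathbb E\psi_\bot,\\
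\mathbb E_{M^*(z')}[\varphi\, W_b(y_p)]&=W_b(b)\,\mathbb E[(1-a_{1-b})\psi_b]+W_b(1-b)\,\mathbb E\psi_{1-b}+\mathbb E\psi_\bot.
\end{aligned}
$$
For $s\in\{0,1\}$, the function $\psi_s$ is a test that does not read $w_{(p,1-s)}$. Applying (1) to slot $(p,1-s)$ gives
$$
\begin{aligned}
\mathbb E[(1-a_{1-b})\psi_b]&\ge(1-\eta-\eta^2)\,\mathbb E\psi_b-\mathrm{negl},\\
\mathbb E[(1-a_b)\psi_{1-b}]&\le(1-\eta+\eta^2)\,\mathbb E\psi_{1-b}+\mathrm{negl}.
\end{aligned}
$$
Compare the two expansions term by term, and average over $h$. ∎

*Proof of privacy in Theorem 13.* Let $x,x'$ differ at coordinate $i$, with $x_i=b$. For $0\le r\le d$, define the following function of the output:
$$\Pi_r=\prod_{r'\le r}W_b(y_{(i,r')}).$$
Let $\mathcal G$ be the event that $\Pi_r\le e^{1/\lambda}$ for all $r$.

We first show that $\mathcal G$ fails with negligible probability under $M(x)$. Among the first $r$ positions of block $i$, let $X_r$ count the reports $b$ and let $X'_r$ count the reports $1-b$. These are sums of $2\lambda$-wise independent indicators. Their means are $r\eta$ and $r\eta(1-\eta)$, both at most $\lambda/\eta$.

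Put $\Delta=3\lambda/\sqrt\eta$. By Fact 8, all $2d$ counts are within $\Delta$ of their means, except with probability at most $16d\cdot2^{-\lambda}$. We have $\ln W_b(b)\le\eta+3\eta^2$ and $\ln W_b(1-b)\le-\eta+3\eta^2$. So outside this exception,
$$
\begin{aligned}
\ln\Pi_r&\le\eta(X_r-X'_r)+3\eta^2(X_r+X'_r)\\
&\le\eta(d\eta^2+2\Delta)+3\eta^2(2d\eta+2\Delta)\\
&\le7\lambda\eta+9\lambda\sqrt\eta\ \le\ 1/\lambda.
\end{aligned}
$$

Now let $T$ be an efficient observer, and put $\varphi_r=T\cdot\mathbf 1_{\mathcal G}\cdot\Pi_r$. Each $\Pi_r$ depends only on two counts, and $\varphi_r\le e^{1/\lambda}\le2$. Hence $\varphi_r$ is a test.

Obtain $z^r$ from the input that $M(x)$ passes to $M^*$ by flipping the first $r$ positions of block $i$. Lemma 14 gives
$$\mathbb E\,\varphi_{r-1}(M^*(z^{r-1}))\le\mathbb E\,\varphi_r(M^*(z^r))+\mathrm{negl}.$$
Chaining these $d$ inequalities, we conclude that
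$$
\begin{aligned}
\mathbb E\,T(M(x))&\le\mathbb E\,\varphi_0(M(x))+\mathrm{negl}\\
&\le\mathbb E\,\varphi_d(M(x'))+\mathrm{negl}\\
&\le e^{1/\lambda}\,\mathbb E\,T(M(x'))+\mathrm{negl}.\qquad∎
\end{aligned}
$$

### 5.3 Slot Generators from Average-Case Hardness

Call a sequence of functions *$\rho$-hard* if, for every constant $a$ and all large $n$, every circuit of size $n^a$ errs on at least a $\rho$ fraction of inputs.

**Theorem 15.** *There is an absolute constant $\kappa$ for which the following holds. Let $C$ be a verifier of size at most $\lambda$ such that $f_C$ is $(1/\lambda)$-hard. Fix a solver for $C$ with failure rate $\zeta_0\le1/(2\lambda)$. Then there is a slot generator with exponent $\kappa$ and slack $\lambda^\kappa\zeta_0$. Its sampler is a polynomial-size circuit that makes one round of calls to the solver.*

#### 5.3.1 Amplifying the Hardness

We combine instances with a monotone function, so that a positive answer can still be certified. Recursive majority is used as in [O'D04]. We add one wide majority layer so that the exceptional probability becomes negligible.

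**Lemma 16.** *There is a monotone circuit $\Phi$ with $J$ inputs and size $\mathrm{poly}(\lambda)$, depending only on $\lambda$, with the following property. Let $f$ be a balanced, $1/(4\lambda)$-hard function on at most $\lambda+1$ bits, and put*
$$G(q_1,\dots,q_J)=\Phi(f(q_1),\dots,f(q_J)).$$
*Then $\mathbb EG=\eta$, and every efficient Boolean $T$ satisfies*
$$|\mathbb E[TG]-\eta\,\mathbb ET|\le\eta^2\,\mathbb ET+\mathrm{negl}.$$

*Proof.* Let $Q=2\lambda^{20}+1$. The function $\Phi$ is an AND of $\log(1/\eta)$ majorities of fan-in $Q$. Each input of such a majority is a full tree of three-input majorities, of a depth $D=O(\log\lambda)$ fixed below. All leaves are distinct variables, and majority has polynomial-size monotone circuits. An odd majority of independent unbiased bits is unbiased, so $\mathbb EG=\eta$.

*Replacing $f$ by a random function.* Fix a constant $a\ge1$, let $T$ have size $n^a$, and put $\xi=n^{-a}/J$. For large $n$, Fact 9 with $\rho=1/(4\lambda)$ gives a measure $\mu$ that works against all circuits of size $n^a$. Define
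$$F=2f-1,\qquad\bar F=\frac{\mathbb E[\mu F]}{\mathbb E\mu},\qquad\beta=(1-\mu)F+\mu\bar F.$$
Constant circuits show that $|\bar F|\le\xi$. Balance gives $\mathbb E\beta=0$, and convexity gives
$$\mathbb E\beta^2\le1-(1-\xi^2)\,\mathbb E\mu\le1-\frac1{8\lambda}.$$
Moreover, every Boolean $T'$ of size $n^a$ satisfies
$$|\mathbb E[T'(F-\beta)]|=|\mathbb E[T'\mu(F-\bar F)]|\le2\xi.\tag{2}$$

The *bias* of a random bit $X$ is $\mathbb E[2X-1]$. Let $\pi(q_1,\dots,q_J)$ be the probability that $\Phi$ accepts independent bits with biases $\beta(q_1),\dots,\beta(q_J)$. This acceptance probability is affine in each bias, with slope at most $1/2$ in absolute value.

Replace $F(q_i)$ by $\beta(q_i)$ one coordinate at a time. At each step, fix the other instances and apply (2). This yields
$$|\mathbb E[T(G-\pi)]|\le J\xi=n^{-a}.\tag{3}$$

*The trees.* The majority of three independent bits with biases $b_1,b_2,b_3$ has bias $(b_1+b_2+b_3-b_1b_2b_3)/2$. Over uniform instances, the biases on one level are independent and have mean zero. Their second moment thus evolves as
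$$v\mapsto(3v+v^3)/4.$$
While $v\ge1/2$, this multiplies $1-v$ by at least $9/8$. Once $v\le1/2$, it multiplies $v$ by at most $13/16$. Hence some $D=O(\log\lambda)$, depending only on $\lambda$, guarantees $v\le1/Q$ at the roots.

*The wide majorities.* Let $b_1,\dots,b_Q$ be the biases entering one wide majority. On $[-1,1]$ we have $e^b\le1+b+b^2$ and $e^{b^2}\le1+2b^2$. Therefore
$$\mathbb E\,e^{\pm\sum b_i}\le e\qquad\text{and}\qquad\mathbb E\,e^{\sum b_i^2}\le e^2.$$
So, except with probability $O(e^{-\lambda})$ over the instances, $|\sum b_i|\le\lambda$ and $\sum b_i^2\le\lambda$.

For such instances, the sum of the $Q$ signs has mean at most $\lambda$ in absolute value and variance at least $Q/2$. By Berry–Esseen, the majority accepts with probability $1/2\pm O(\lambda^{-9})$.

Multiplying over the wide majorities gives $\pi=\eta(1\pm O(\lambda^{-9}\log\lambda))$, and hence $|\pi-\eta|\le\eta^2$, except with negligible probability. Together with (3), and since $a$ was arbitrary, this proves the lemma. ∎

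#### 5.3.2 Deriving All Instances from a Short Seed

*Proof of Theorem 15.* Let $f'(q)$ indicate that the solver finds a witness for $q$. This function is within $\zeta_0$ of $f_C$, so it is $1/(2\lambda)$-hard.

We balance it by adding one input bit. Set $f(0,q)=f'(q)$. Set $f(1,q)=1$ if and only if $q$, read as a nonnegative integer, is less than $|f'^{-1}(0)|$. Then $f$ is balanced and $1/(4\lambda)$-hard. Extend the verifier and the solver to the instances $(1,q)$ by this comparison, with a dummy witness. Now $f$ indicates success of the extended solver, whose failure rate is at most $\zeta_0$.

Take $G$ from Lemma 16, and let $k$ be its input length. Choose a prime $P\in[k,2k]$. Index the $\ell=kP$ seed bits by $\{0,\dots,k-1\}\times\mathbb F_P$. Then $\lambda\le J\le k\le\ell\le\lambda^\kappa$ for an absolute constant $\kappa$.

Following [NW94], assign the slots distinct polynomials over $\mathbb F_P$ of degree less than $\lceil\log(2N)\rceil$. Let $S_j$ be the graph of the $j$th polynomial on $\{0,\dots,k-1\}$. Then $|S_j|=k$, and $|S_j\cap S_{j'}|\le\log(2N)$ for $j\ne j'$.

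Parse $\sigma|_{S_j}\oplus c$ as $(q_1,\dots,q_J)$, and call slot $j$ open if $G$ accepts this string. A certificate is a list of $J$ entries, each a claimed witness or $\bot$. The circuit $V$ marks the valid witnesses and accepts if $\Phi$ accepts the marks. The sampler draws $\sigma$ uniformly and runs the solver on every instance of every slot. It returns the resulting list for each open slot, and $\bot$ for the others.

*Density.* A uniform shift gives uniform instances, so the slot is open with probability $\eta$. By monotonicity, a slot that is certifiable but not open contains an instance on which the solver fails. This has probability at most $J\zeta_0$.

*Hiding.* Fix the shifts, the slot $j$, and the seed bits outside $S_j$. Every other $w_{j'}$ now depends on at most $\log(2N)$ seed bits, so it can be read from a hard-wired table with at most $2N$ entries. Thus $T$ becomes an efficient function of the uniform string $\sigma|_{S_j}\oplus c_j$, and $a_j$ is the value of $G$ on that string. Apply Lemma 16 and average over the fixed bits. ∎

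### 5.4 Slot Generators from Verifiable Random Functions

A *verifiable random function* (VRF) [MRV99] has efficient key generation, evaluation with proofs, and deterministic verification, which accepts all honest proofs. For every public key, even a malformed one, each input has at most one provable value. For an honest key, the value at any input is pseudorandom to polynomial-size circuits, given the public key and the values and proofs at polynomially many other inputs.

**Lemma 17.** *If VRFs exist, there is a constant $\kappa$ such that, for every constant $c\in(0,1)$ and $\lambda=\lceil n^c\rceil$, there is a slot generator with exponent $\kappa$, slack $0$, and an efficient sampler.*

*Proof.* Use a VRF with security parameter $\lambda$ and outputs of $\log(1/\eta)$ bits, concatenating outputs if necessary. The seed is its public key, and $k=\lambda$. Define the value at $j$ to be the provable value, or the zero string if there is none.

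Slot $j$ is open if this value is a prefix of its shift. A certificate is a VRF proof that the value equals that prefix. Density holds with slack $0$ by uniqueness. The sampler generates a key pair and evaluates the VRF at every slot. Hiding follows from pseudorandomness at $j$. ∎

## 6. SDP Lower Bound for the Certified Report Problem

**Theorem 18.** *For every slot generator there is a mask such that every $\alpha$-useful $(\varepsilon,\delta)$-SDP mechanism satisfies*
$$\alpha\le\delta+e^\varepsilon\left(8\lambda^{13}\zeta+\frac{\lambda^{\kappa+8}}{\sqrt n}\right).$$

### 6.1 Useful Outputs Reveal the Dataset

Put $R=\zeta N+3t+1$.

**Lemma 19.** *There are a mask, a set $\mathcal X\subseteq\{0,1\}^n$ of density at least $1-2^{-\lambda}$, and a function $\mathsf{Dec}$ with the following property. If $x\in\mathcal X$ and $y$ is useful for $x$, then $\|\mathsf{Dec}(y)-x\|_1\le R$.*

*Proof.* Call a position *double* if both its slots are open. For a key $K$, let $B(K)$ count the blocks with no double position. Let $U(K,x)$ count the positions $p=(i,r)$ whose slot $(p,x_i)$ is open or certifiable. Let $\mathcal X$ consist of those $x$ for which every key $K$ satisfies
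$$U(K,x)\le(\eta+\zeta)N+t\qquad\text{and}\qquad B(K)\le t+1.\tag{4}$$

Fix $K$ and $x$, and choose the mask uniformly. All shifts are then independent and uniform. So $U$ is a sum of $N$ independent indicators, each with mean at most $\eta+\zeta$. Likewise, $B$ is a sum of $n$ independent indicators, with
$$\mathbb EB=n(1-\eta^2)^d\le ne^{-\lambda}\le1.$$
By Hoeffding's inequality, each bound in (4) fails with probability at most $e^{-2t^2/N}\le e^{-8L}$. A union bound over keys gives
$$\Pr[x\notin\mathcal X]\le2^{L+1}e^{-8L}\le2^{-\lambda}.$$
By averaging, some mask gives $\mathcal X$ the claimed density. Fix this mask.

The decoder reads the key and finds the first double position in each block. It outputs the bit reported there. If there is no such position or no report, it outputs $0$ for that block. On malformed inputs it outputs $0^n$.

Let $y$ be useful for $x\in\mathcal X$. Call $p=(i,r)$ a *miss* if $(p,x_i)$ is open but $y_p\ne x_i$. Misses and correct reports are disjoint, and $U$ counts both. There are at least $\eta N-t$ correct reports, so (4) leaves at most $\zeta N+2t$ misses.

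A wrongly decoded block either has no double position or contains a miss. There are at most $R$ such blocks. ∎

### 6.2 Private Mechanisms Cannot Reveal the Dataset

The next lemma is a quantitative form of the familiar conflict between privacy and reconstruction [DN03].

**Lemma 20.** *Let $M'$ be $(\varepsilon,\delta)$-SDP with outputs in $\{0,1\}^n$. For uniform $x$,*
$$P:=\Pr[\|M'(x)-x\|_1\le R]\le\delta+2e^\varepsilon(R+1)/n.$$

*Proof.* Let $x^i$ be $x$ with bit $i$ flipped, which is also uniform. Then
$$
\begin{aligned}
(n-R)P&\le\sum_i\Pr\big[M'(x)_i=x_i,\ \|M'(x)-x\|_1\le R\big]\\
&\le n\delta+e^\varepsilon\sum_i\Pr\big[M'(x^i)_i=x_i,\ \|M'(x^i)-x\|_1\le R\big]\\
&=n\delta+e^\varepsilon\sum_i\Pr\big[M'(x)_i\ne x_i,\ \|M'(x)-x\|_1\le R+1\big]\\
&\le n\delta+e^\varepsilon(R+1).
\end{aligned}
$$
Add $RP\le e^\varepsilon(R+1)$ and divide by $n$. ∎

*Proof of Theorem 18.* Apply $\mathsf{Dec}$ to the mechanism's output. This preserves SDP, so Lemmas 19 and 20 give
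$$\alpha\le2^{-\lambda}+\delta+2e^\varepsilon(R+1)/n.$$
Here $(R+1)/n\le\zeta d+11\sqrt{dL/n}$. The theorem follows for large $n$ from $d<4\lambda^{13}$, $L\le5\lambda^{\kappa+1}$ and $2^{-\lambda}\le1/\sqrt n$. ∎

## 7. Putting Things Together: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We may assume $\gamma<1/2$. Take $\kappa$ from Theorem 15, and set $c=\gamma/(2\kappa+16)$ and $\lambda=\lceil n^c\rceil$. Let $C$ be a verifier of size at most $\lambda$ that attains $A(\lambda)$. Since $A(\lambda)=n^{\omega(1)}$, the function $f_C$ is $(1/\lambda)$-hard.

Lemma 10 gives a solver with failure rate $0$ that makes one round of SAT queries. Each query has at most $\lambda$ witness bits, so exhaustive search answers it in size $2^\lambda\mathrm{poly}(n)$. Theorem 15 now gives a slot generator with slack $0$. Apply Theorems 13 and 18, noting that $\lambda^{\kappa+8}\le n^\gamma$ for large $n$.

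For the statement about VRFs, use Lemma 17 in place of Theorem 15. ∎

For Theorem 5 we replace exhaustive search by the best available circuits. The difficulty is that solving almost all instances could cost far more than solving a $1-1/\lambda$ fraction. The next lemma finds a scale at which the two costs are polynomially related.

**Lemma 21.** *Suppose no polynomial bounds $A$. Fix integers $E\ge5$ and $a\ge2$. There are arbitrarily large $\lambda$, each with a verifier $C$ of size at most $\lambda$ and a number $S\in[\lambda^a,2^{2\lambda}]$, such that:*

1. *Every circuit of size less than $S$ disagrees with $f_C$ on more than a $1/\lambda$ fraction of instances.*
2. *$C$ has a solver of size at most $\lambda^4(S^E+1)$ with failure rate at most $\lambda^{4-E}$.*

*Proof.* Choose an arbitrarily large $m$ with $A(m)\ge m^a$. Define $A_m$ as $A$ was defined, but using only verifiers with at most $m$ witness bits. Put
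$$r(s)=\frac{\log A_m(s)}{\log s}.$$
Since $A_m(m)=A(m)$, we have $r(m)\ge a$. Exhaustive search gives $A_m(s)\le2^{m+1}s$, so $\limsup_{s\to\infty}r(s)\le1$.

Hence the sequence $m,m^E,m^{E^2},\dots$ has a first term $\lambda$ with $r(\lambda^E)\le r(\lambda)$. Because it is the first, $r(\lambda)\ge a$. With $S=A_m(\lambda)$, we obtain
$$\lambda^a\le S\le2^{m+1}\lambda\le2^{2\lambda}\qquad\text{and}\qquad A_m(\lambda^E)\le S^E.$$

Let $C$ attain $A_m(\lambda)$, which gives the first claim. The verifiers that Lemma 10 derives from $C$ have size at most $\lambda^4$ and at most $m$ witness bits. Each can therefore be decided with error $\lambda^{-E}$ in size $S^E$. Substituting these circuits into Lemma 10 and taking a union bound gives the second claim. ∎

*Proof of Theorem 5.* Take $\kappa$ from Theorem 15 to be an integer, and let $E=\kappa+18$. For each integer $b\ge2$, apply Lemma 21 with $a=b^2$. Choose $\lambda$ larger than all lengths selected so far, and large enough that $g(\lambda)\ge4Eb$. Select the length $n=\lfloor S^{1/b}\rfloor$. Then
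$$n^b\le S\le n^{2b}\qquad\text{and}\qquad\tfrac b2\log n\le\lambda\le n^{1/b}.$$
Along the selected lengths, $\lambda=\omega(\log n)$, $\lambda=n^{o(1)}$, and $f_C$ is $(1/\lambda)$-hard.

Theorem 15 gives a slot generator with slack $\lambda^{\kappa+4-E}=\lambda^{-14}$. Theorem 13 then gives the required privacy and usefulness. For large $b$, the mechanism has size
$$\mathrm{poly}(n)\cdot S^E\le n^{4Eb}\le n^{g(n)}.$$
Theorem 18 gives
$$\alpha\le\delta+e^\varepsilon\left(8/\lambda+n^{o(1)-1/2}\right)\le\delta+e^\varepsilon/\log n.$$
At all other lengths, use the constant utility $1$ and a constant mechanism. ∎

## 8. Necessity of the Assumption

We use two classical reductions in their circuit form.

**Inversion** ([IL90]; proved in the Appendix). *For every circuit $F$ of size $s$, a randomized circuit of size $\mathrm{poly}(s)\cdot A(O(s^2))$ finds a preimage of $F(U)$ with probability at least $1/(32(s+1))$, where $U$ is uniform.*

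**Distributional inversion** ([IL89], with the amplification of [Yao82]). *Suppose every polynomial-size circuit family can be inverted by polynomial-size circuits with inverse-polynomial probability at all large lengths. Then for every polynomial-size family $S$ and every inverse polynomial $\tau$, some randomized polynomial-size family $\mathsf{Inv}$ makes $(\mathsf{Inv}(S(U)),S(U))$ statistically $\tau$-close to $(U,S(U))$ at all large lengths.*

*Proof of Theorem 6.* Suppose $A$ is polynomially bounded. The first reduction then supplies the hypothesis of the second.

For each $n$, let $\delta_n$ be the least $\delta$ for which the mechanism is $(\varepsilon,\delta)$-SDP. Choose adjacent datasets whose output distributions $P_0,P_1$ attain it, so that
$$\delta_n=\sum_y\big(P_0(y)-e^\varepsilon P_1(y)\big)_+.$$
Fix a constant $a$, and put $\tau=n^{-a}/(1+e^\varepsilon)$. This is at least an inverse polynomial.

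With the dataset hard-wired, the answer of each SAT gate is $f_C$ for a polynomial-size verifier $C$ whose instance is the mechanism's random string. Replace each gate by a polynomial-size circuit with sufficiently small inverse-polynomial error. This gives ordinary polynomial-size samplers $S_0,S_1$ within statistical distance $\tau$ of $P_0,P_1$.

Draw a uniform bit $b$ and then $y\sim S_b$. Let $\pi(y)=\Pr[b=0\mid y]$. Apply distributional inversion to the sampler $(b,\text{coins})\mapsto y$. Run the inverter $\lceil\tau^{-2}\rceil$ times on $y$, and let $\hat\pi$ be the fraction of runs that return $b=0$. Then $\mathbb E|\hat\pi-\pi|\le2\tau$.

Put $\theta(v)=v-e^\varepsilon(1-v)$, and let the efficient test $T$ accept when $\theta(\hat\pi)>0$. Pointwise,
$$T\,\theta(\pi)\ge\theta(\pi)_+-(1+e^\varepsilon)|\hat\pi-\pi|.$$
Therefore
$$
\begin{aligned}
\mathbb E\,T(S_0)-e^\varepsilon\,\mathbb E\,T(S_1)&=2\,\mathbb E[T\,\theta(\pi)]\\
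&\ge\sum_y\big(S_0(y)-e^\varepsilon S_1(y)\big)_+-4n^{-a}\\
&\ge\delta_n-5n^{-a}.
\end{aligned}
$$
Returning to $P_0,P_1$ loses at most another $n^{-a}$. Fix the best coins for $T$. Then CDP implies $\delta_n\le6n^{-a}+\mathrm{negl}$. Since $a$ was arbitrary, $\delta_n$ is negligible. ∎

**Corollary 22.** *The following are equivalent.*

1. *The weak form of Assumption 3 holds.*
2. *Some task with polynomial-size utility has a $(1-o(1))$-useful $O(1)$-CDP parallel-SAT mechanism, but no $(O(1),\mathrm{negl})$-SDP mechanism that is $1/2$-useful for all large $n$.*

*Proof.* Theorem 6 shows that the second statement implies the first. For the other direction, repeat the proof of Theorem 5 with the exact SAT-based solver of Lemma 10. ∎

## 9. Conclusion and Discussion

A single curator can do strictly more with CDP than with SDP as soon as NP is hard on average. For curators that make one round of SAT queries, this condition is also necessary.

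The main remaining question is whether one-way functions suffice for a polynomial-time curator. Theorem 5 reaches every super-polynomial size bound of the form $n^{g(n)}$, but its curator solves instances that the observer cannot. Our method therefore needs a trapdoor to reach polynomial size.

It would also be interesting to know whether worst-case hardness suffices when the curator is unrestricted, and whether our assumption yields a uniform task.

## Appendix: Comparison with One-Way Functions

We prove the inversion statement of Section 8 by the hashing argument of Impagliazzo and Levin [IL90].

Let $F$ have $m\le s$ input bits. For some $t\in\{0,\dots,m\}$, the set
$$Y=\{y:2^{t-1}<|F^{-1}(y)|\le2^t\}$$
contains $F(U)$ with probability at least $1/(m+1)$.

Let $h$ and $h'$ be uniform affine maps with $m-t+2$ and $t+2$ output bits. Say that $w$ *solves* the tuple $(h,h',v,v')$ if $h(F(w))=v$ and $h'(w)=v'$. Call the tuple *good* if it has exactly one solution $w$, and this solution has $F(w)\in Y$.

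Fix $w\in F^{-1}(Y)$. The expected number of other strings with the same two hash values is at most $2^t2^{-t-2}+2^m2^{-m-4}<1/2$. There are $2^{m+4}$ pairs $(v,v')$, so at least a $1/(32(m+1))$ fraction of all tuples are good.

Consider the verifier whose instance is a tuple together with an index $i$, written with $\lceil\log m\rceil$ bits. Its witness is a solution with $w_i=1$. It has size $O(s^2)$, so a circuit of size $A(O(s^2))$ decides it with error at most $1/(128m(m+1))$. This circuit is correct for all $i$ on all but a $1/(64(m+1))$ fraction of tuples. Hence at least a $1/(64(m+1))$ fraction of all tuples are good and have their solution recovered.

To invert $y$, choose $h,h',v'$ uniformly, set $v=h(y)$, and read off the bits of $w$ from the circuit. Fix $h,h'$ and a recovered good tuple with solution $w$. The probability that $y=F(w)$ and that $v'$ matches is at least $2^{t-1-m}2^{-t-2}=2^{-m-3}$. These events are disjoint for different pairs $(v,v')$. The inverter therefore succeeds with probability at least
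$$\frac{2^{m+4}}{64(m+1)}\cdot2^{-m-3}=\frac1{32(m+1)}.$$

Finally, suppose $A(s)\le s^a$ for some constant $a$ and infinitely many $s$. Since $A$ is nondecreasing, this construction inverts any polynomial-time function in polynomial size, with inverse-polynomial probability, at infinitely many lengths. So one-way functions secure against circuits imply Assumption 3. ∎
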